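# A Short Proof of the Error Bound for Normal Estimation in Noisy Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bound of Mitra, Nguyen and Guibas on the error of normals estimated by local least square fitting. We work in their model, in which the points of a neighborhood are dense, evenly distributed samples of a curve or surface of bounded curvature, and their heights carry independent noise of mean zero. The proof compares the fitted plane with the plane parallel to the tangent plane and then uses Chebyshev's inequality once. It needs no matrices or eigenvalues, and it treats curves and surfaces together. Their choices of neighborhood size follow.

*Keywords:* normal estimation; point clouds; total least squares; neighborhood size.

## 1. Introduction

A scanner reports positions on a surface, but rendering and reconstruction often need normals too. A standard remedy, due to Hoppe et al. [3], is to fit a plane to the samples near a point and take the normal of that plane. The radius $r$ of the neighborhood matters. A small neighborhood is at the mercy of the noise, and a large one is bent by the curvature.

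Mitra, Nguyen and Guibas [6] quantified this trade-off. Let $\kappa$ bound the curvature, let $\sigma$ be the standard deviation of the noise, and let $\rho$ be the sampling density. For dense, even sampling and independent noise of mean zero, with $\kappa r$ and $\sigma/r$ small, they showed that the angle $\theta$ between the estimated and true normals satisfies

$$
\theta\le c_1\kappa r+c_2\frac{\sigma}{\sqrt{\varepsilon\rho\,r^{d+2}}}+c_3\frac{\sigma^2}{r^2}\tag{1}
$$

with probability at least $1-\varepsilon$. Here $d=1$ for curves in $\mathbb R^2$ and $d=2$ for surfaces in $\mathbb R^3$. The constants depend only on how evenly the samples are placed.

In this paper we derive (1) from one property of the fitted plane: it fits no worse than the plane through the centroid parallel to the tangent plane. Written out, this is already a bound on $\sin\theta$. The noise enters that bound through a single average of independent vectors, so one variance computation finishes the proof. We make no small-angle approximation, and we do not need $\kappa r$ to be small.

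### 1.1. Related Work

The proof in [6] locates the eigenvalues of the covariance matrix with Gershgorin's theorem, solves for an eigenvector, and estimates the matrix entries one by one. Surfaces need a second eigen-analysis, with norm bounds for inverse matrices.

Later work treats tangent spaces of general manifolds under other sampling models. Tyagi et al. [7] consider noise-free samples, and Kaslovsky and Meyer [4] consider Gaussian noise. Aamari and Levrard [1] and Lim et al. [5] consider bounded noise. These analyses combine eigenspace perturbation with concentration inequalities for random matrices.

The shortest route to (1) that we know from existing tools replaces the eigen-analysis of [6] by a theorem of Davis and Kahan [2], for instance in the form given by Yu et al. [9, Corollary 3]. The spectral argument then moves into the cited theorem, whose proof in [9] uses an eigenbasis and Weyl's inequality. The perturbation matrix must still be estimated. In our proof, the expansion of one square replaces the whole spectral step.

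Comparing the cost of an estimator with the cost of the truth is the "basic inequality" of least squares theory. Vu and Lei [8, Lemma 4.2 and Corollary 4.1] used it for principal subspaces as an alternative to the Davis–Kahan theorem, and theirs is the closest earlier method. Our inequality (4) is, in its nontrivial range, also a consequence of the $\tan2\theta$ theorem of [2]. We claim neither that inequality nor the comparison principle as new. Our contribution is the short, self-contained proof of (1).

### 1.2. Paper Overview

Section 2 contains the model and the whole proof. In section 3 we specialize to curves and surfaces, compare our assumptions with those of [6], and choose the neighborhood size. Section 4 concludes.

## 2. Normal Estimation in $\mathbb R^{d+1}$

We write $\langle f\rangle=\frac1k\sum_{i=1}^k f_i$ for an average over the $k$ points of the neighborhood, and $\mathbb E$ for expectation over the noise.

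### 2.1. Modeling

We use the model of [6]. The normal is wanted at the origin $O$, and the true normal there is vertical. Over the ball $D\subset\mathbb R^d$ of radius $r$ about $0$, the surface is the graph of a $C^2$ function $g$ with $g(0)=0$, $\nabla g(0)=0$ and Hessian of norm at most $\kappa$. Taylor's theorem gives $|g|\le\kappa r^2/2$ on $D$.

The neighborhood consists of points

$$
p_i=(x_i,z_i),\qquad x_i\in D,\qquad z_i=g(x_i)+n_i,\qquad 1\le i\le k,
$$

within distance $r$ of $O$. The $n_i$ are independent copies of a variable $N$ with mean $0$ and variance $\sigma^2$. As in [6], this law is postulated for the points in the neighborhood, so any effect of selecting them on the noise is outside the model. The *sites* $x_i$ are independent of the noise, and we condition on them. Put $\xi_i=x_i-\langle x\rangle$, so that $\langle\xi\rangle=0$ and $\langle|\xi|^2\rangle\le\langle|x|^2\rangle\le r^2$.

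The sites are *dense and evenly distributed*. This means that, for some $r_0\le r/3$ and some constant $m$, every open ball of radius $r_0$ inside $D$ contains a site, and no open ball of radius $r_0$ contains more than $m$ sites. The density is $\rho=k/\operatorname{vol}(D)$.

We record two consequences. First, $|z_i|\le r$ gives $|n_i|=|z_i-\mathbb Ez_i|\le2r$, and so

$$
\mathbb EN^4\le4r^2\sigma^2.\tag{2}
$$

Second, there is a constant $\gamma\in(0,1]$, depending only on $d$ and $m$, such that

$$
\langle(v\cdot\xi)^2\rangle\ge\gamma r^2\quad\text{for every unit vector }v\in\mathbb R^d.\tag{3}
$$

To see this, choose the sign of $v$ so that $v\cdot\langle x\rangle\le0$. Let $B\subset D$ be the ball of radius $r/3$ centered at $2rv/3$. It contains $\Omega((r/r_0)^d)$ disjoint open balls of radius $r_0$, while $O((r/r_0)^d)$ such balls cover $D$. Hence $B$ holds at least a fraction $q=q(d,m)>0$ of the sites. Each site in $B$ has $v\cdot\xi_i\ge r/3$, so (3) holds with $\gamma=q/9$.

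From here on, the conditions $|p_i|\le r$ and even distribution are used only through (2) and (3).

### 2.2. Total Least Square Method

The method returns a hyperplane that minimizes the mean squared distance to the points. Among hyperplanes with unit normal $u$, the best passes through the centroid and has cost $\langle(u\cdot(p-\langle p\rangle))^2\rangle$.

Write the normal of any minimizer as $u=(v\sin\theta,\cos\theta)$, where $|v|=1$ and $\theta\in[0,\pi/2]$ is the estimation error. Put $\zeta_i=z_i-\langle z\rangle$. The cost of $u$ is at most the cost of the vertical normal:

$$
\big\langle\big((v\cdot\xi)\sin\theta+\zeta\cos\theta\big)^2\big\rangle\le\langle\zeta^2\rangle .
$$

Expanding the square gives

$$
\langle(v\cdot\xi)^2\rangle\sin^2\theta\le-2\,v\cdot\langle\zeta\xi\rangle\sin\theta\cos\theta+\langle\zeta^2\rangle\sin^2\theta .
$$

We have $\langle\zeta\xi\rangle=\langle z\xi\rangle$ and $\langle\zeta^2\rangle\le\langle z^2\rangle$. Using (3) and dividing by $\sin\theta$, we get

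$$
\gamma r^2\sin\theta\le2|\langle z\xi\rangle|\cos\theta+\langle z^2\rangle\sin\theta,\tag{4}
$$

which is also trivially true when $\theta=0$.

### 2.3. Error Bound for the Estimated Normal

Since $|z_i-n_i|\le\kappa r^2/2$ and $\langle|\xi|\rangle\le r$,

$$
|\langle z\xi\rangle|\le\tfrac12\kappa r^3+|\langle n\xi\rangle|,\qquad
\langle z^2\rangle\le\tfrac12\kappa^2r^4+2\langle n^2\rangle.\tag{5}
$$

Collect the noise in the vectors $Y_i=(n_i\xi_i,\;n_i^2-\sigma^2)$. By the Cauchy–Schwarz inequality,

$$
|\langle n\xi\rangle|\cos\theta+(\langle n^2\rangle-\sigma^2)\sin\theta\le|\langle Y\rangle|.
$$

Substituting (5) into (4) therefore gives

$$
\gamma r^2\sin\theta\le\kappa r^3+2|\langle Y\rangle|+\big(\tfrac12\kappa^2r^4+2\sigma^2\big)\sin\theta .
$$

The $Y_i$ are independent with mean zero, so by (2),

$$
\mathbb E|\langle Y\rangle|^2=\frac{\sigma^2\langle|\xi|^2\rangle+\mathbb EN^4-\sigma^4}{k}\le\frac{5r^2\sigma^2}{k}.
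$$

By Chebyshev's inequality, $|\langle Y\rangle|\le r\sigma\sqrt{5/(\varepsilon k)}$ with probability at least $1-\varepsilon$. On that event, since $2\sqrt5<5$,

$$
\gamma\sin\theta\le\kappa r+\frac{5\sigma}{r\sqrt{\varepsilon k}}+\Big(\frac{\kappa^2r^2}{2}+\frac{2\sigma^2}{r^2}\Big)\sin\theta.\tag{6}
$$

If $\kappa r\le1$, use $\sin\theta\le1$ and $\kappa^2r^2/2\le\kappa r$ on the right, and $\sin\theta\ge2\theta/\pi$ on the left. This yields (7) below. If $\kappa r>1$, then (7) holds because its right side exceeds $\pi$. We have proved the following.

**Theorem.** *In the model of section 2.1, for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ every total least square normal satisfies*

$$
\theta\le\frac\pi\gamma\left(\kappa r+\frac{3\sigma}{r\sqrt{\varepsilon k}}+\frac{\sigma^2}{r^2}\right).\tag{7}
$$

*The same holds if the condition $|p_i|\le r$ is weakened to (2), and dense, even distribution is weakened to (3).*

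## 3. Normal Estimation in $\mathbb R^2$ and $\mathbb R^3$

For curves $k=2\rho r$, and for surfaces $k=\pi\rho r^2$. In both cases $k\ge\rho r^d$, so (7) gives (1) with $c_1=c_3=\pi/\gamma$ and $c_2=3\pi/\gamma$.

### 3.1. Comparing the Assumptions

Some hypotheses in [6] are informal. The following remarks check that our precise version loses nothing. They are not part of the proof above.

**Sampling.** Let $m_{ij}$ be the entries of the covariance matrix of the points. The argument in [6] uses that $m_{11}$ is at least a constant times $r^2$. For surfaces it also takes $m_{11}\le m_{22}$ and assumes $|m_{12}|<m_{11}/2$. These conditions imply (3), since they give $\langle(v\cdot\xi)^2\rangle\ge m_{11}/2$. So the theorem applies whenever they hold, even if $r<3r_0$.

To deduce (3) from even distribution alone, some lower bound on $r/r_0$ is necessary. When $r<2r_0$, all the sites may cluster arbitrarily close to the origin.

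**Noise.** The bound $\langle n^2\rangle=O(\sigma^2)$ is taken in [6] as a property of reasonable noise models. We did not need it, because (2) is automatic for points within distance $r$ of $O$. Condition (2) also admits unbounded noise, such as Gaussian noise with $\sigma\le r$.

One may instead assume $\langle n^2\rangle=O(\sigma^2)$ and drop (2). In that case, apply Chebyshev's inequality to $\langle n\xi\rangle$ alone, whose mean square is at most $r^2\sigma^2/k$. Then (4) and (5) give (6) with $\langle n^2\rangle$ in place of $\sigma^2$ in the last term, and (1) follows as before.

**The quantity bounded.** In [6], the right side of (1) is obtained as a bound on an auxiliary ratio that controls the angle. This ratio is called $\alpha$ for curves and $(\lambda_2/\lambda_1)\alpha$ for surfaces. Under the sampling conditions just quoted, it is at most a constant times $(|\langle z\xi\rangle|+\langle z^2\rangle)/r^2$. For $\kappa r\le1$, (5) gives

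$$
|\langle z\xi\rangle|+\langle z^2\rangle\le\kappa r^3+3|\langle Y\rangle|+2\sigma^2 .
$$

Thus the bounds on these ratios hold on the same event as (6).

### 3.2. Choosing the Neighborhood Size

Let $\kappa,\sigma>0$, and regard $\kappa$, $\sigma$, $\rho$, $\gamma$ and $\varepsilon$ as fixed. We minimize the right side of (1) over $r$. The resulting error bounds apply provided the model holds at the chosen radius.

For surfaces, the bound is $c_1\kappa r+A/r^2$ with $A=c_2\sigma/\sqrt{\varepsilon\rho}+c_3\sigma^2$. It is smallest at

$$
r=\left(\frac{2}{c_1\kappa}\Big(c_2\frac{\sigma}{\sqrt{\varepsilon\rho}}+c_3\sigma^2\Big)\right)^{1/3},
$$

which is the rule in [6, Eq. (5)].

For curves, put

$$
r_1=\Big(\frac{\sigma^2}{\varepsilon\rho\kappa^2}\Big)^{1/5},\qquad r_2=\Big(\frac{\sigma^2}{\kappa}\Big)^{1/3}.
$$

The bound equals $\kappa r\,\big(c_1+c_2(r_1/r)^{5/2}+c_3(r_2/r)^3\big)$. It is within a constant factor of its minimum at $r=\max(r_1,r_2)$. This gives the two regimes of [6]:

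- At low density, $r=r_1$ and $\theta=O\big((\kappa^3\sigma^2/(\varepsilon\rho))^{1/5}\big)$.
- At high density, $r=r_2$ and $\theta=O\big((\kappa\sigma)^{2/3}\big)$.

Inequality (6) gives slightly more when curvature and noise are small. If $\kappa^2r^2+4\sigma^2/r^2\le\gamma$, its last term is at most half of its left side. Under this condition and the hypotheses of the theorem, with probability at least $1-\varepsilon$,

$$
\theta\le\frac\pi\gamma\left(\kappa r+\frac{5\sigma}{r\sqrt{\varepsilon k}}\right).
$$

In this range the third term of (1) can therefore be omitted. The bound of Kaslovsky and Meyer [4], for uniform sampling and Gaussian noise, likewise has no additive noise term that persists as $k$ grows.

## 4. Conclusions

In the model of Mitra, Nguyen and Guibas, the error bound for least square normals follows from comparing two planes and computing one variance. The same argument serves for curves, surfaces and hypersurfaces of any dimension. Apart from bounded curvature and independent noise of mean zero, it uses only the moment condition (2) and the spread condition (3), both of which the model supplies.
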